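Claude

*Autonomous unpublished manuscript*

STRONG MIXING OF SPATIAL ARMA PROCESSES OVER SETS OF UNRESTRICTED SIZE

We ask when a spatial ARMA process with independent noise is α-mixing with no restriction on the sizes of the two sets. A causal process is, at an exponential rate, if the noise density has bounded variation and is log-concave, has compact support, or has regular two-sided stretched-exponential tails. If the noise has a moment of some positive order but no stretched-exponential moment, the coefficient equals 1/4 at every distance, except for models which reduce to a first-order autoregression in one direction. For causal processes with regular noise densities, we obtain a necessary and sufficient condition.

# 1 Introduction

The α-mixing coefficient $\alpha(k;i,j)$ of a spatial process measures the dependence between two sets of at most $i$ and $j$ sites which are at least $k$ apart. The condition $\alpha(k;\infty,\infty)\to0$ is especially convenient. For stationary fields it is equivalent to interlaced ρ-mixing (Bradley 1993), under which central limit theorems and moment inequalities need no mixing rate (Bradley 1992, Peligrad and Gut 1999). Yao (2003) calls $i=j=\infty$ a typical choice. Yet for his one example, a causal and invertible ARMA process whose noise has a density of bounded variation and more than two moments, the available bound is

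$$\alpha(k;i,j)\le C\,i\,e^{-ck}. \tag{1}$$

Can the factor $i$ be removed?

The answer depends on the tails of the noise. For causal processes whose noise density has bounded variation, we remove the factor under either of two tail conditions. They cover all log-concave densities, including the uniform and the exponential, and the densities proportional to $\exp(-|x|^\gamma)$ for every $\gamma>0$. Conversely, suppose that the noise has a moment of some positive order and that the model lies outside an explicit, essentially one-dimensional class. We prove that $\alpha(k;\infty,\infty)<1/4$ for a single $k$ forces $E\exp(|\varepsilon|^\kappa)<\infty$ for some $\kappa>0$. Thus Student noise and lognormal noise give no mixing at all in this sense.

The dichotomy has a simple explanation. Seen from a distance, one large shock can be imitated by several much smaller ones. With stretched-exponential tails the imitation is more likely than the original. With heavier tails it is less likely, so two widely separated observers can both locate the shock.

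Earlier bounds for non-Gaussian linear fields depend on the sizes of the sets; see §2.3 of Doukhan (1994) and §1.7 of Guyon (1995). Those for time series, such as Pham and Tran (1985), compare the past with the future. Bounds free of the sizes are classical for Gaussian processes with a positive continuous spectral density (Kolmogorov and Rozanov 1960, Rosenblatt 1985). The closest work known to us is Peyre (2010), who obtained such bounds for several Gibbs fields by controlling conditional maximal correlations uniformly in the conditioning. Our criterion involves only one unconditional maximal correlation in finite dimension.

# 2 Mixing bounds free of the sizes of the sets

## 2.1 ARMA processes and regularity conditions

Throughout, $\{\varepsilon(s),\,s\in Z^d\}$, $d\ge1$, are independent copies of a variable $\varepsilon$ with $E|\varepsilon|^{2\delta}<\infty$ for some $\delta>0$. Put $G(t)=P(|\varepsilon|\ge t)$. The positive constants $C,c$ may change from line to line. Polynomials in $z=(z_1,\dots,z_d)$ have real coefficients and may contain negative powers.

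Let $\theta,\phi$ be polynomials, with $\phi\ne0$ on the torus $|z_1|=\dots=|z_d|=1$. The associated ARMA process is

$$X(s)=\sum_u\psi_u\,\varepsilon(s-u),\qquad \psi(z)=\sum_u\psi_uz^u=\theta(z)/\phi(z).$$

By analyticity, the coefficients of $\psi$ and of $1/\phi$ decay exponentially. Let $\prec$ be the lexicographic order. The process is *causal* if the coefficients of both $\phi$ and $1/\phi$ vanish for $u\prec0$. Invertibility will not be needed.

We call the process *elementary* if $(1-az^v)\psi(z)$ is a polynomial for some real $a$ and some $v\neq0$. For coprime $\theta$ and $\phi$, this means that $\phi$ divides $1-az^v$, which forces the exponents of $\phi$ to lie on a line. Hence the autoregressions with $\phi=1-a_1z_1-a_2z_2$ or $\phi=(1-a_1z_1)(1-a_2z_2)$, $a_1a_2\ne0$, are not elementary.

Let $\mathcal F(A)=\sigma\{X(s),s\in A\}$. Then $\alpha(k;i,j)$ is the supremum of $|P(U\cap U')-P(U)P(U')|$ over $U\in\mathcal F(A)$ and $U'\in\mathcal F(B)$, where $|A|\le i$, $|B|\le j$ and the Euclidean distance $\mathrm{dist}(A,B)$ is at least $k$. Put

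$$\rho(k)=\sup\{|\mathrm{Corr}(f,g)|:\ f\in L^2(\mathcal F(A)),\ g\in L^2(\mathcal F(B)),\ \mathrm{dist}(A,B)\ge k\}.$$

Taking indicators gives $4\alpha(k;\infty,\infty)\le\rho(k)\le1$. We use the following conditions in various combinations.

(C1) The noise has a density $p$ with $\int|p(x+y)-p(x)|\,dx\le C|y|$ for all $y$.

(C2) For some $L>0$ and all $t\ge0$, $P(\varepsilon>t+L)\le P(\varepsilon>t)/4$, and the same holds for $-\varepsilon$.

(C3) The density $p$ is positive and continuous, and $cV(|x|)\le-\log p(x)\le CV(|x|)$ for large $|x|$, where $V$ is regularly varying with index $\gamma\ge0$.

(C4) The density $p$ is positive and continuous, and $\sup_{|x|\ge1}|\lambda|\,p(\lambda x)/p(x)\to0$ as $|\lambda|\to\infty$.

**Remark 1.** Condition (C1) is the smoothness assumption behind (1). It says that $p$ has bounded variation, so $p$ is bounded. Log-concave densities and their finite mixtures satisfy (C1) and (C2), since a log-concave density is bounded and unimodal and has log-concave tails. Bounded noise satisfies (C2). Densities proportional to $\exp(-|x|^\gamma)$ satisfy (C1), (C3) and (C4). So do, with $\gamma=0$, the Student densities and the density proportional to $\exp\{-\log^2(1+|x|)\}$.

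## 2.2 A finite-dimensional criterion

Let $D$ be a set of $n$ sites contained either in $\{u\succ0\}$ or in $\{u\prec0\}$, and let $b(z)=\sum_{u\in D}b_uz^u$. Write $r$ for the maximal correlation between $\varepsilon(0)$ and the vector

$$Y=\big(\varepsilon(u)+b_u\varepsilon(0)\big)_{u\in D}.$$

**Proposition 1.** If $\chi=(1-b)\psi$ is a polynomial and $(n+1)r^2<1$, then $\rho(k)\le Ce^{-ck}$ for all $k$.

**Proof.** We construct local resamplings of the noise, each changing only finitely many values of $X$. We show that they have a spectral gap, adapting the martingale argument of Martinelli and Toninelli (2019, Theorem 2). The passage from a gap to decorrelation is the detectability lemma argument; see Anshu, Arad and Vidick (2016) and Kastoryano and Lucia (2018).

Reversing the order if necessary, assume $D\subset\{u\succ0\}$. Let $D_0=D\cup\{0\}$. Choose $R\ge1$ exceeding the diameter of $D_0$ and such that $\chi_u=0$ for $\|u\|>R$. Let $P_s$ be the conditional expectation given

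$$\varepsilon(t),\ t\notin s+D_0,\qquad\text{and}\qquad \varepsilon(s+u)+b_u\varepsilon(s),\ u\in D.$$

It acts only on the coordinates in $s+D_0$, so $P_s$ and $P_t$ commute when $\|s-t\|>R$. These coordinates contribute to $X(t)$ the amount

$$\chi_{t-s}\,\varepsilon(s)+\sum_{u\in D}\psi_{t-s-u}\{\varepsilon(s+u)+b_u\varepsilon(s)\}.$$

Consequently

$$P_sf=f\quad\text{if } f\in L^2(\mathcal F(A))\text{ and }\mathrm{dist}(s,A)>R. \tag{2}$$

We first show that every centred square integrable function $f$ of the noise satisfies

$$\lambda\|f\|^2\le\sum_s\|f-P_sf\|^2,\qquad \lambda=\{1-r(n+1)^{1/2}\}^2. \tag{3}$$

Let $f=\sum_Sf_S$ be the orthogonal Hoeffding decomposition, indexed by finite nonempty sets $S\subset Z^d$. Let $\Delta_sf$ be the sum of the terms with $\max S=s$. Let $M_sf$ be the sum of those for which $S$ meets $s+D_0$ and is contained in $(s+D_0)\cup\{t\prec s\}$. Each of the latter sets has its maximum in $s+D_0$. Hence

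$$\sum_s\|\Delta_sf\|^2=\|f\|^2,\qquad\sum_s\|M_sf\|^2\le(n+1)\|f\|^2.$$

Factorise $L^2$ over the coordinates in $s+D_0$ and the remaining ones. Then

$$P_s=\Pi\otimes I,\qquad \Delta_s=J\otimes E',\qquad M_s=(I-E)\otimes E'.$$

Here $\Pi$ projects on the functions of the translate of $Y$, $J$ projects on the centred functions of $\varepsilon(s)$, and $E'$ conditions on $\{\varepsilon(t),t\prec s\}$. The operator $J\Pi$ annihilates constants and has norm $r$. Therefore $\|\Delta_sP_sf\|\le r\|M_sf\|$, and

$$\|\Delta_sf\|\le\|f-P_sf\|+r\|M_sf\|.$$

Minkowski's inequality in $s$ gives (3).

Now let $f\in L^2(\mathcal F(A))$ and $g\in L^2(\mathcal F(B))$ be centred, with $\mathrm{dist}(A,B)\ge k$. By martingale convergence we may take $A$ finite. Put $A_m=\{s:\mathrm{dist}(s,A)\le mR\}$ and $f^{(0)}=f$. Obtain $f^{(m)}$ from $f^{(m-1)}$ by applying each $P_s$, $s\in A_m$, once. By (2), commutation and induction, $P_sf^{(m-1)}=f^{(m-1)}$ for $s\notin A_m$.

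Fix $m$, let $s_1,s_2,\dots$ be the order used in $A_m$, and put $f_0=f^{(m-1)}$ and $f_j=P_{s_j}f_{j-1}$. For each $s$, the quantity $\|f_j-P_sf_j\|$ vanishes for some $j$: for $j=0$ if $s\notin A_m$, and when $s_j=s$ otherwise. At step $j$ it increases by at most $\|f_j-f_{j-1}\|$, and it does not increase if $P_{s_j}$ commutes with $P_s$. Thus

$$\|f^{(m)}-P_sf^{(m)}\|\le\sum_{j:\,\|s_j-s\|\le R}\|f_j-f_{j-1}\|.$$

Let $K$ be the number of sites of norm at most $R$. By (3), the Cauchy–Schwarz inequality and Pythagoras' theorem,

$$\lambda\|f^{(m)}\|^2\le K^2\sum_j\|f_j-f_{j-1}\|^2=K^2\big(\|f^{(m-1)}\|^2-\|f^{(m)}\|^2\big).$$

If $(m+1)R<k$, all the projections used to form $f^{(m)}$ fix $g$, by (2). Hence

$$|E(fg)|=|E(f^{(m)}g)|\le(1+\lambda/K^2)^{-m/2}\|f\|\,\|g\|.$$

Taking the largest such $m$ proves the proposition. □

## 2.3 Exponential mixing rates

**Theorem 1.** Let (C1) hold. Then

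$$4\alpha(k;\infty,\infty)\le\rho(k)\le Ce^{-ck},\qquad k\ge1,$$

in each of the following cases:

(i) the process is causal and (C2) holds;

(ii) the process is causal and (C3) holds with $\gamma>0$;

(iii) the process is elementary and (C4) holds.

We need to show that $r$ is small when the coefficients of $b$ are.

**Lemma 1.** Let (C1) hold and $\sum_u|b_u|\le\beta$. As $\beta\to0$,

(i) $r^2=O(\beta)$ under (C2), uniformly in $n$;

(ii) $r^2=O(\beta^{1/2})$ under (C3) with $\gamma>0$, provided $n=O(|\log\beta|^d)$;

(iii) $r\to0$ under (C4), provided $n=1$.

**Proof.** Write $\xi=\varepsilon(0)$ and $Y=\eta+b\xi$, regarding $b$ as a vector. For $h$ with $Eh(Y)^2=1$, put

$$H(x)=Eh(\eta+bx),\qquad S(x)=Eh(\eta+bx)^2.$$

Then $ES(\xi)=1$, and $r^2$ is the supremum of $\mathrm{Var}\,H(\xi)$ over $h$. By (C1), the densities of $\eta+bx$ and $\eta+bx'$ differ in $L^1$ by at most $C\beta|x-x'|$. The Cauchy–Schwarz inequality gives

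$$\{H(x)-H(x')\}^2\le C\beta|x-x'|\{S(x)+S(x')\}. \tag{4}$$

For (i), let $I_0=[-L,L]$, and $I_j=(jL,(j+1)L]=-I_{-j}$ for $j\ge1$. Put $\pi_j=P(\xi\in I_j)$. By (C2), $\pi_j\le3^{-|j-i|}\pi_i$ whenever $i$ lies between $0$ and $j$, endpoints included. For $\pi_j>0$, let $\xi_j$ have the law of $\xi$ given $\xi\in I_j$. Let $\xi'$ be a copy of $\xi_0$, all these variables being independent. With $\sigma_j^2=ES(\xi_j)$ we have $\sum\pi_j\sigma_j^2=1$. Applying (4) along the chain $\xi',\xi_0,\dots,\xi_j$, and then Young's convolution inequality, we obtain

$$\mathrm{Var}\,H(\xi)\le\sum_j\pi_jE\{H(\xi_j)-H(\xi')\}^2\le C\beta\sum_j\Big(\sum_i3^{-|j-i|/2}\pi_i^{1/2}\sigma_i\Big)^2\le C\beta .$$

For (ii) and (iii), let $T=\beta^{-1/2}$, with $\beta\le1$ so small that $G(T)\le1/2$. Now let $\xi'$ be independent of $\xi$, with the law of $\xi$ given $|\xi|<T$. Since $EH(\xi')^2\le ES(\xi')\le2$, (4) implies

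$$\mathrm{Var}\,H(\xi)\le E\{H(\xi)-H(\xi')\}^2\le C\beta T+4G(T)+2E\{H(\xi)^2;|\xi|\ge T\}.$$

For any event $\Gamma$ we have $H(\xi)^2\le2E\{h(Y)^21_\Gamma\mid\xi\}+2S(\xi)P(\Gamma^c\mid\xi)$. Therefore

$$r^2\le C\beta^{1/2}+4G(T)+4\sup_{|x|\ge T}P(\Gamma^c\mid\xi=x)+4\sup_yP(\Gamma,|\xi|\ge T\mid Y=y). \tag{5}$$

Put $m(t)=\min_{|x|\le t}p(x)$. The density $q$ of $Y$ satisfies

$$q(y)\ge P(|\xi|\le1)\min_{|x|\le1}\prod_{u\in D}p(y_u-b_ux)\ge c\,m(\|y\|_\infty+1)^n. \tag{6}$$

In case (ii), take $\Lambda=\beta^{-1/4}$ and $\Gamma=\{\|Y\|_\infty\le|\xi|/\Lambda\}$. For small $\beta$ we have $\beta\le1/(2\Lambda)$, so the first supremum in (5) is at most $nG(\Lambda/2)$. By (C3) and Potter's bounds (Bingham, Goldie and Teugels 1987, Theorem 1.5.6), for all large $t$,

$$m(t+1)\ge e^{-CV(t)},\qquad G(t)\le Ce^{-cV(t)},\qquad V(\Lambda t)\ge c\Lambda^{\gamma/2}V(t).$$

Given $y$, let $t=\max(\|y\|_\infty,\Lambda)$. When $Y=y$, the event $\Gamma\cap\{|\xi|\ge T\}$ implies $|\xi|\ge\Lambda t$. By (6), its conditional probability is at most

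$$C\,\|p\|_\infty^n\,G(\Lambda t)\,m(t+1)^{-n}\le C\exp\{-(c\Lambda^{\gamma/2}-Cn)V(t)\}.$$

Since $n=o(\Lambda^{\gamma/2})$ and $V(t)\ge t^{\gamma/2}$ for large $t$, the last three terms of (5) are $o(\beta^{1/2})$.

In case (iii) we may assume $b\ne0$. Fix $M\ge1$ and take $\Gamma=\{|\eta|\le M\}$. The first supremum in (5) is at most $G(M)$. For $|y|\le2M$, the last conditional probability is at most $CG(T)/m(2M+1)$, which tends to zero. Now let $|y|>2M$, $|w|\le M$ and $|x|\le1$. Then $|y-bx|\ge1$, and $(y-w)/b=\lambda(y-bx)$ with $|\lambda|\ge1/(4|b|)$. By (C4), uniformly in $y,w,x$,

$$|b|^{-1}p\{(y-w)/b\}\le o(1)\,p(y-bx).$$

Integrating the left side against $p(w)\,dw$ over $|w|\le M$ gives the density of $Y$ on $\Gamma$. By the first inequality in (6), this density is $o(1)q(y)$. Hence $\limsup r^2\le4G(M)$, and $M$ is arbitrary. □

**Proof of Theorem 1.** In cases (i) and (ii), write $1/\phi(z)=\sum_{u\succeq0}\omega_uz^u$, and for an integer $l\ge1$ put

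$$b(z)=1-\phi(z)\sum_{\|u\|\le l}\omega_uz^u=\phi(z)\sum_{\|u\|>l}\omega_uz^u.$$

The first expression shows that $b$ has $n=O(l^d)$ terms and that $(1-b)\psi$ is a polynomial. The second shows that all exponents of $b$ are $\succ0$ and that $\sum|b_u|\le Ce^{-cl}$. By Lemma 1, $(n+1)r^2\to0$ as $l\to\infty$, so Proposition 1 applies.

In case (iii), let $(1-az^v)\psi$ be a polynomial. Replacing $(a,v)$ by $(1/a,-v)$ if necessary, assume $|a|\le1$. If $|a|=1$, then $|\psi_u|=|\psi_{u-v}|$ for all but finitely many $u$. Since $\psi_u\to0$, $\psi$ is then a polynomial, and $\rho(k)=0$ for large $k$. If $|a|<1$, apply Lemma 1(iii) and Proposition 1 with $b(z)=a^lz^{lv}$ and $l$ large. □

# 3 Processes with heavy-tailed noise

## 3.1 A necessary moment condition

The next theorem requires neither causality nor any of (C1) – (C4).

**Theorem 2.** Suppose that the process is not elementary and that

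$$E\exp(|\varepsilon|^\kappa)=\infty\quad\text{for every }\kappa>0. \tag{7}$$

Then $\rho(k)=1$ and $\alpha(k;\infty,\infty)=1/4$ for all $k\ge1$.

Condition (C3) with $\gamma=0$ implies (7), as a slowly varying function grows more slowly than any power. Theorems 1 and 2 therefore give the following classification.

**Corollary 1.** For a causal ARMA process satisfying (C1), (C3) and (C4), $\alpha(k;\infty,\infty)\to0$ if and only if $\gamma>0$ or the process is elementary. In that case the convergence is exponential. Otherwise $\alpha(k;\infty,\infty)=1/4$ for all $k$.

**Remark 2.** We do not claim that a stretched-exponential moment suffices without regularity of the tails, or for non-causal processes.

## 3.2 Locating a large shock

For moving averages with regularly varying tails, extreme values are known to come from a single large shock (Davis and Resnick 1985). Under (7) alone we establish a form of this principle along selected levels. The selection is a variant of the Pólya peak construction; see §2.5 of Bingham *et al.* (1987).

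**Lemma 2.** Let (7) hold and $0<\kappa<1$. There is a sequence $\tau\to\infty$ along which, with $\ell=-\log G(\tau)$,

$$G(x\tau)\le x^{-\delta}G(\tau)\quad\text{for }x\ge1, \tag{8}$$

$$G(x\tau)\le\{1+o(1)\}\exp(-\ell x^\kappa)\quad\text{uniformly for }0\le x\le1. \tag{9}$$

**Proof.** The function $W(t)=-\log G(t)-\delta\log t$ is lower semicontinuous, and it tends to infinity by Markov's inequality. Fix $t_0\ge e^{1/\kappa}$ with $W\ge1$ on $[t_0,\infty)$. By (7), $W(T)/T^\kappa\to0$ along some sequence $T\to\infty$. For each such $T$, let $\tau$ minimise $W(t)/\min(t,T)^\kappa$ over $t\ge t_0$. Then $W(\tau)/\tau^\kappa\to0$, so $\tau\to\infty$ and $\ell/\tau^\kappa\to0$.

For $x\ge1$, minimality gives $W(x\tau)\ge W(\tau)$, which is (8). For $t_0/\tau\le x\le1$, it gives $W(x\tau)\ge x^\kappa W(\tau)$. Also $\log(x\tau)\ge x^\kappa\log\tau$, because $t^{-\kappa}\log t$ decreases on $[t_0,\infty)$. Together these give (9) in this range. For $x<t_0/\tau$, (9) follows from $\ell x^\kappa\le t_0^\kappa\ell/\tau^\kappa\to0$. □

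**Lemma 3.** Assume the conditions of Theorem 2. Let $F\subset Z^d$ be finite and $0<\eta<1/2$. There is a finite set $A$, disjoint from $F$, with the following property. For every sufficiently small $\kappa$, along the sequence of Lemma 2 there are events $U\in\mathcal F(A)$ with

$$P(U)\le\{1+\eta+o(1)\}G(\tau),\qquad P(U\mid|\varepsilon(0)|\ge\tau)\to1. \tag{10}$$

**Proof.** Let $v\ne0$. As the process is not elementary, the function $t\mapsto\psi_t$ on $Z^d\setminus F$ is not a scalar multiple of $t\mapsto\psi_{t-v}$. Hence some finite linear combination of the $X(t)$, $t\notin F$, has the form

$$Z_v=\sum_uc_{v,u}\,\varepsilon(u),\qquad c_{v,0}=1,\quad c_{v,v}=0.$$

Its coefficients decay exponentially in $u$. Let $v_1=(1,0,\dots,0)$, and choose $M\ge1$ such that

$$\sum_{\|u\|>M}(2|c_{v_1,u}|)^\delta\le\eta. \tag{11}$$

Put $Z=\tau^{-1}\min_{0<\|v\|\le M}|Z_v|$, and let $A$ consist of the sites $t$ used in these $Z_v$.

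Choose weights $w_u=C_1e^{-c_1\|u\|}$, with $c_1>0$, which bound $|c_{v,u}|$ for all $0<\|v\|\le M$. Let $x_u=x_0e^{c_1\|u\|/2}$, where $x_0\in(0,1)$ is so small that $\sum_uw_ux_u\le1/4$. Let $\kappa<1$ be small enough that $x_0^\kappa\ge3/4$.

Write $\zeta_u=|\varepsilon(u)|/\tau$ and $g=G(\tau)=e^{-\ell}$. Call $u$ *large* if $\zeta_u\ge x_u$. By (8) and (9),

$$\sum_uP(u\text{ is large})=O(g^{3/4}). \tag{12}$$

By independence, two or more sites are large with probability $O(g^{3/2})=o(g)$.

The contribution of the sites $u\ne0$ which are not large is controlled by

$$Q=\sum_{u\ne0}w_u\zeta_u1\{\zeta_u<x_u\}.$$

This variable is at most $1/4$ and is independent of $\zeta_0$. For $0\le x\le x_u$,

$$w_ux\le\tfrac14\min(1,x/x_0)\le\tfrac13\min(1,x)^\kappa .$$

Using (8) and (9), we get for large $\tau$

$$\begin{aligned}E\exp(\ell w_u\zeta_u1\{\zeta_u<x_u\})-1&\le\int_0^{x_u}\ell w_ue^{\ell w_ux}G(x\tau)\,dx\\&\le2\ell w_u\int_0^{x_u}\exp\{-\tfrac23\ell\min(1,x)^\kappa\}\,dx\\&\le Cw_u\ell^{1-1/\kappa}+2w_ux_u\ell e^{-2\ell/3}.\end{aligned}$$

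The sum of these bounds over $u$ tends to zero, so $Ee^{\ell Q}\to1$. In particular $\ell Q\to0$ in probability. We may thus choose $h=h(\tau)\in(0,1/4)$ with $\ell h\to0$ and $P(Q>h)\to0$. Define $U=\{Z\ge1-h\}$.

If $\zeta_0\ge1$, no other site is large and $Q\le h$, then $U$ occurs. With (12) and independence, this proves the second part of (10). For the first part it suffices to consider outcomes with at most one large site.

* If no site is large, then $Z\le1/4$, and $U$ does not occur.
* If the large site $u$ has $0<\|u\|\le M$, then $Z\le|Z_u|/\tau\le1/4$, since $c_{u,u}=0$. Again $U$ does not occur.
* If the large site $u$ has $\|u\|>M$, then $U$ requires $|c_{v_1,u}|\zeta_u\ge1/2$. By (8) and (11), these cases have total probability at most $\eta g$.
* If the large site is $0$, then $U$ requires $\zeta_0\ge1-h-Q$. By (9), this has probability at most
$$\{1+o(1)\}E\exp\{-\ell(1-h-Q)^\kappa\}\le\{1+o(1)\}\,g\,e^{\ell h}Ee^{\ell Q}=\{1+o(1)\}g.$$

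Adding the bounds completes the proof. □

**Proof of Theorem 2.** Apply Lemma 3 with $F=\emptyset$ to obtain $A$, and then with $F=\{s:\mathrm{dist}(s,A)<k\}$ to obtain a set $B$. Use the same $\kappa$ and the same sequence $\tau$ for both. The resulting events $U\in\mathcal F(A)$ and $U'\in\mathcal F(B)$ satisfy $P(U\cap U')\ge\{1-o(1)\}G(\tau)$. Since $G(\tau)\to0$, (10) gives

$$\liminf\mathrm{Corr}(1_U,1_{U'})\ge1/(1+\eta).$$

Hence $\rho(k)=1$.

We pass to α by the device of Bradley (1993). Fix $U$ and $U'$, and translate the pair by $jtv_1$, $j=1,\dots,N$. Each event can be approximated by one depending on finitely many noise variables. So, as $t\to\infty$, the $N$ pairs of indicators converge in law to independent copies. For large $t$, the union of the translates of $A$ is at distance at least $k$ from that of $B$. Therefore

$$\alpha(k;N|A|,N|B|)\ge\sup_{x,y}|P(S_N\le x,S_N'\le y)-P(S_N\le x)P(S'_N\le y)|, \tag{13}$$

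where $(S_N,S'_N)$ is a sum of $N$ independent copies of $(1_U,1_{U'})$. Take $x$ and $y$ to be the means and let $N\to\infty$. The central limit theorem yields

$$\alpha(k;\infty,\infty)\ge(2\pi)^{-1}\arcsin\mathrm{Corr}(1_U,1_{U'}),$$

and the right side can be made arbitrarily close to $1/4$. □

**Remark 3.** For a causal autoregression with $d=1$, the proof of Lemma 3 also allows $F=\{t<k\}$, because $\psi_t=0$ for $t<0$. Moreover $\varepsilon(0)$ is a function of $\{X(t),t\le0\}$. So if the autoregression is not elementary and (7) holds, the maximal correlation between past and future equals 1 at every lag. An example is a causal AR(2) series with Student noise whose two roots have different moduli. It is not ρ-mixing in the ordinary time series sense.

## 3.3 Dependence on the sizes of the sets

Our last result shows that, under the assumptions behind (1), the factor $i$ cannot be replaced by $i^{o(1)}$.

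**Proposition 2.** Let $d=2$, $\theta=1$ and $\phi=(1-az_1)(1-az_2)$ with $0<a<1$. Let the noise have the Student distribution with $\nu>2$ degrees of freedom. There are integers $i_k\le e^{Ck}$ such that $\alpha(k;i_k,i_k)\to1/4$ as $k\to\infty$.

**Proof.** The variable $\varepsilon(0)$ is determined by $X$ on $A=\{-1,0\}^2$. Put

$$Z_1=a^{-k}\{X(k,0)-aX(k,-1)\}=\sum_{j\le k}a^{-j}\varepsilon(j,0),$$

and define $Z_2$ by exchanging the coordinates. These two variables use a set $B$ of four sites at distance $k$ from $A$. We have $Z_j=\varepsilon(0)+Q_j$, where $\varepsilon(0),Q_1,Q_2$ are independent and $Q_j$ has $L^{3\nu/4}$ norm at most $Ca^{-k}$.

Let $\tau=a^{-4k}$. Since $G(t)\sim Ct^{-\nu}$, Markov's inequality gives

$$P(|Q_j|\ge\tau/k)^2\le Ck^{3\nu/2}a^{9\nu k/2}=o\{G(\tau)\}.$$

For $U=\{|\varepsilon(0)|\ge\tau\}$ and $U'=\{\min(|Z_1|,|Z_2|)\ge\tau\}$, it follows that

$$\{1-o(1)\}G(\tau+\tau/k)\le P(U\cap U')\le P(U')\le G(\tau-\tau/k)+o\{G(\tau)\}.$$

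Thus $P(U)$, $P(U')$ and $P(U\cup U')$ are all asymptotic to $G(\tau)$. In (13) take $x=y=0$ and $N=\lceil(\log2)/G(\tau)\rceil$. All three probabilities there tend to $1/2$, so $i_k=4N$ has the required property. □
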